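\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Trading Memory for Depth in Temporal Graph Networks\\ with Source-Target Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal Graph Networks with source-target identification (TGNv2) can represent persistent forecasting, moving averages and autoregressive models over messages. However, the known construction gives each of the $n$ nodes a memory of dimension $nk$ for a model of order $k$, even when few pairs of nodes interact. In this paper, we determine the optimal memory dimension up to an absolute constant factor. Suppose that every set of $s$ nodes contains at most $as$ interacting pairs, where $2\le a<n/2$, and that the embedding has $L\ge1$ layers. We prove that the optimal dimension of a continuous memory, updated one event at a time, is $\Theta(kaD)$, where $D$ is the least positive integer with $2^DD^L\ge n/a$. Thus dimension $\Theta(ka\log(n/a))$ is necessary and sufficient at any fixed depth, while logarithmic depth lowers it to $\Theta(ka)$, independently of the number of nodes. Our construction is exact on streams of any length and does not know the graph in advance. For approximating a moving average within $\varepsilon$, the same trade-off holds with $\min\{k,1/\varepsilon\}$ in place of $k$.
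\end{abstract}

\section{Introduction}
Temporal Graph Networks (TGNs) \citep{rossi} process a stream of interactions by keeping a memory vector at every node. Each event updates the memories of its two endpoints, and an embedding module combines nearby memories into a prediction. On \emph{dynamic node affinity prediction}, which asks how strongly a node will interact with each other node, TGNs lose to simple heuristics \citep{huang}. \citet{tjandra} gave a reason: no TGN can represent a moving average of the messages between two nodes. They added the indices of both endpoints to every message and proved that the resulting model, TGNv2, represents every autoregressive model of order $k$ on $n$ nodes.

Their proof reserves $k$ coordinates for every possible target, so each memory has dimension $nk$. For example, \texttt{tgbn-token} has over $60{,}000$ nodes, and their moving average on it has order $512$. The construction would need over $3\cdot10^7$ coordinates per node, whereas their trained model has $1024$. Yet many pairs in such datasets never interact \citep{zheng}. Exploiting this is not straightforward. A sparse graph can have nodes of degree $n-1$, its edges are not known in advance, and information moves between two memories only when their nodes happen to interact.

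\paragraph{Contributions.}
We sharpen the representation theorem of \citet{tjandra} to a tight trade-off between memory and depth. We first prove a lower bound for all continuous memory updates, in terms of the number of nodes, the sparsity, the order and the depth. It shows that no fixed TGNv2 represents persistent forecasting on all sparse graphs. We then match the bound, in all four parameters at once, with a construction that we call Paged TGNv2. On planar graphs, for example, it replaces $nk$ by $O(k\log n)$ with one layer and by $O(k)$ with $O(\log n)$ layers. Finally, we determine how much memory is saved by approximating a moving average.

\section{The Memory Cost of Source-Target Identification}
A \emph{temporal graph} on $[n]=\{1,\dots,n\}$ is a finite sequence of events $(i,j,t,e)$ with $i\ne j$, increasing timestamps $t$, and features $e\in[-1,1]$. Its \emph{support} is the simple undirected graph of the pairs that have interacted. A graph is \emph{$a$-sparse}, for an integer $a\ge1$, if every vertex set $S$ spans at most $a|S|$ edges. A temporal graph is $a$-sparse if its support is. Graphs of arboricity or degeneracy at most $a$ are $a$-sparse, and planar graphs are $3$-sparse. Neither the degrees nor the number of events is restricted.

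The \emph{window} $\mathbf x_{ij}\in\mathbb R^k$ lists the last $k$ features sent from $i$ to $j$, newest first and padded with zeros. An \emph{autoregressive model of order $k$} predicts
\[
\hat{\mathbf y}_i[j]=\langle\mathbf w,\mathbf x_{ij}\rangle,\qquad \mathbf w\in\mathbb R^k,\quad w_k\ne0 .
\]
The moving average has $\mathbf w=(1/k,\dots,1/k)$, and persistent forecasting is its case $k=1$. A formulation of TGNv2 \emph{represents} the model on a class of temporal graphs if its embeddings satisfy $\mathbf z_i=\hat{\mathbf y}_i$ for every graph in the class and every node $i$.

We use the modules of \citet{tjandra}, recalled in Appendix~\ref{app:recap}, with memory dimension $d$ and $L\ge1$ embedding layers. Events are processed one at a time, and memory updates are continuous. Some regularity is needed for $d$ to be meaningful, since otherwise one coordinate could interleave the digits of many. All our bounds involve
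\[
D=D(n,a,L)=\min\bigl\{D'\in\mathbb N^+ : 2^{D'}(D')^{L}\ge n/a\bigr\}.
\]

\begin{theorem}\label{thm:lower}
Let $2\le a<n/2$. Every formulation of TGNv2 with $L$ layers that represents an autoregressive model of order $k$ on all $a$-sparse temporal graphs on $[n]$ has $d\ge kaD/18$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We run the network on a graph that is not $a$-sparse, having average degree of order $aD$. If $d$ is small, the Borsuk--Ulam theorem gives two streams on this graph with different windows and identical memories. We choose the graph and the order of its events so that everything able to influence any one embedding lies in an $a$-sparse subgraph. The network must then err on such a subgraph.

The same argument shows that $nk$ is essentially optimal without sparsity. It also shows that a bound on the number of nodes remains necessary with sparsity (proof in Appendix~\ref{app:cor}):

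\begin{corollary}\label{cor}
Representing an autoregressive model of order $k$ on all temporal graphs on $[n]$ requires $d\ge k(n-1)$, whatever the depth. Moreover, for fixed $d$ and $L$ and all large $n$, no formulation of TGNv2 represents persistent forecasting on all $2$-sparse temporal graphs on $[n]$.
\end{corollary}

\subsection{Paged TGNv2: Trading memory for depth}
A natural first step is to store each new edge at whichever endpoint holds fewer edges. With room for $2aD$ edges per node, at most $n/2^D$ nodes become full. The difficulty lies in the edges between two full nodes. A linear sketch of their windows would be small, but it is hard to maintain: to replace an old feature, the endpoints must subtract a value that they no longer know.

Paged TGNv2 never subtracts. A full node writes its further edges on a \emph{page} of fixed size. When the page fills up, the node freezes it and starts another. It then hands one piece of the frozen page to each partner entered on the new page. The pieces are not stored individually. Both parties only add them to a few checksums, which belong to their own pages and are later handed on in the same way. The partners on a page are distinct, and so sparsity allows the embedding to undo the whole process.

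\begin{theorem}\label{thm:upper}
For all $n,a,k,L\in\mathbb N^+$, there is a formulation of TGNv2 with $L$ layers and
\[
d=68(k+2)aD+1
\]
whose embedding at each node $i$ recovers all windows $\mathbf x_{ij}$, on every $a$-sparse temporal graph on $[n]$. In particular, this dimension suffices to represent persistent forecasting, the moving average of order $k$, or any autoregressive model of order $k$. The modules can be ReLU networks with max aggregation.
\end{theorem}

The proof (Appendix~\ref{app:upper}) explains both factors in the definition of $D$. Greedy storage divides the number of problematic nodes by $2^D$, and each round of decoding, which costs one layer, divides it by a further $D$. The construction does not rely on unbounded precision. If the features take $Z$ possible values, it can be run over a finite field with $O(\log(nkZ))$ bits per coordinate.

\section{Consequences}
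Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the optimal dimension is $\Theta(kaD)$ for $2\le a<n/2$, with absolute constants. Table~\ref{tab} evaluates this as $\lambda=\log_2(n/a)$ grows. The entries follow from the fact that $D$ is the least positive integer with $D+L\log_2D\ge\lambda$. In particular, dimension $O(ka)$ is achievable if and only if $L=\Omega(\lambda)$.

\begin{table}[h]
\centering
\caption{Memory dimension needed for an autoregressive model of order $k$. The column marked $\dagger$ is the bound of \citet{tjandra}.}\label{tab}
\medskip
\begin{tabular}{llcl}
\toprule
Temporal graphs & Depth $L$ & Previous$^\dagger$ & Optimal\\
\midrule
all & any & $nk$ & between $(n-1)k$ and $nk$\\
$a$-sparse & fixed & $nk$ & $\Theta(ka\lambda)$\\
$a$-sparse & $\lceil\beta\lambda/\log_2\lambda\rceil$, fixed $\beta>1$ & $nk$ & $\Theta(ka\lambda^{1/\beta})$\\
$a$-sparse & at least $\lambda$ & $nk$ & $\Theta(ka)$\\
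\bottomrule
\end{tabular}
\end{table}

For long moving averages, one may hope to save memory by tolerating an error. This changes the dependence on $k$ and nothing else (proof in Appendix~\ref{app:approx}):

\begin{theorem}\label{thm:approx}
Let $2\le a<n/2$ and $0<\varepsilon<1/2$. The least $d$ for which a formulation of TGNv2 with $L$ layers computes every entry of the moving average of order $k$ within $\varepsilon$, on all $a$-sparse temporal graphs on $[n]$, is $\Theta(\min\{k,1/\varepsilon\}\,aD)$, with absolute constants.
\end{theorem}

\section{Related Work}
To our knowledge, these are the first matching bounds on the memory that TGNv2 needs for these heuristics. The closest work is \citet{tjandra}, whose model and target functions we use. \citet{feldman} showed that the state of a standard recurrent cell cannot reproduce its unbounded input, and proposed a state space model with one coordinate per candidate target. \citet{zheng} save computation by skipping inactive pairs, while keeping explicit pair histories. \citet{souza} compared memory with depth for distinguishing nodes, and \citet{loukas} proved depth--width lower bounds for static graph networks.

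Several of our tools come from elsewhere. \citet{brodal} and \citet{kaplan} represent a changing sparse graph with $O(a)$ edges per node, but their updates may modify distant nodes, which a TGN cannot do. Our greedy rule is classical in online load balancing \citep{azar}, and our page policy is flush-when-full caching \citep{karlin}. \citet{becker} reconstruct a static sparse graph by peeling Vandermonde sketches, and our count of peeling rounds is that of \citet{barenboim}. The new step is to pass frozen pages through each other's checksums, in the spirit of network coding \citep{ahlswede}, so that the stored values can be overwritten indefinitely. Our lower bound combines a locality argument in the style of \citet{linial} with the standard use of the Borsuk--Ulam theorem against continuous encoders \citep{devore}, which \citet{qureshi} recently applied to recurrent states.

\section{Conclusion}
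We showed that TGNv2 needs memory dimension $\Theta(kaD)$ to represent autoregressive models on $a$-sparse temporal graphs. One layer already removes the linear dependence on the number of nodes, and logarithmic depth removes the dependence entirely. These are results about expressivity, and we ran no experiments. They count memory coordinates, not neighbour lists or the size of the modules, and they do not show that training finds the construction. We leave open the trade-off for larger batches and a matching lower bound for $a=1$.

\appendix

\section{TGNv2 Recap}\label{app:recap}
We recall the model of \citet{tjandra}, with batch size one and no node features. The modules may depend on $n,a,k,L$ and $\mathbf w$, but not on the temporal graph.

\paragraph{Message Function.}
All memories $\mathbf s_v\in\mathbb R^d$ start at zero. An event $(i,j,t,e)$ produces
\begin{align*}
\mathbf m_i&=\mathrm{msg}_s\bigl(\mathbf s_i,\mathbf s_j,\phi_t(\Delta t_i),e,\phi_n(i),\phi_n(j)\bigr),\\
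\mathbf m_j&=\mathrm{msg}_d\bigl(\mathbf s_j,\mathbf s_i,\phi_t(\Delta t_j),e,\phi_n(j),\phi_n(i)\bigr).
\end{align*}
Here $\phi_t$ and $\phi_n$ encode times and indices, and $\Delta t_v$ is the time since the previous event of $v$, or since time zero if there is none.

\paragraph{Memory Updater.}
Each endpoint $v\in\{i,j\}$ sets $\mathbf s_v\leftarrow\mathrm{mem}(\mathrm{agg}(\mathbf m_v),\mathbf s_v)$, and no other memory changes. The modules $\mathrm{msg}_s$, $\mathrm{msg}_d$, $\mathrm{agg}$ and $\mathrm{mem}$ are continuous maps between Euclidean spaces.

\paragraph{Embedding.}
With $\mathcal N_i^L$ the $L$-hop neighbourhood of $i$ in the support and $g$ a function of multisets,
\[
\mathbf z_i=g\bigl(\{\!\{h(\mathbf s_i,\mathbf s_j,e_{ij}):j\in\mathcal N_i^L\}\!\}\bigr).
\]
Repeated events contribute repeated terms, and any decoder is absorbed into $g$. Our upper bounds ignore the argument $e_{ij}$. Our lower bounds allow more: $\mathbf z_i$ may be any function, continuous or not, of the query time and the \emph{view} of $i$. The view consists of
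\begin{itemize}
\item the index $i$, and the indices and memories of all nodes within distance $L$ of $i$;
\item the endpoints and timestamps of all events touching these nodes;
\item for each ordered pair touching these nodes, the unordered multiset of its features.
\end{itemize}

As in \citet{tjandra}, the embedding does not receive features paired with their timestamps. An embedding that could reread the entire timestamped stream would need no memory beyond node indices. Implementations typically let it read the last $x$ events of each node. Our lower bounds then hold for $d+x$, because $x$ extra coordinates can keep those features in order.

\section{Proofs}
We use two classical results.
\begin{itemize}
\item \emph{Borsuk--Ulam} \citep{matousek}. A continuous map from the unit sphere of a real normed space of dimension $M$ to $\mathbb R^{M'}$, where $M'<M$, takes the same value at some pair of antipodal points.
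\item \emph{Orientations} \citep{hakimi}. A graph is $a$-sparse if and only if its edges can be oriented with all out-degrees at most $a$.
\end{itemize}

\subsection{Proof for Theorem 1}\label{app:lower}
Fix a formulation with dimension $d$ and $L$ layers. For $\mathbf x\in\mathbb R^k$ and $0\le r\le k$, write $\sigma^r\mathbf x=(0,\dots,0,x_1,\dots,x_{k-r})$. This is the window obtained from $\mathbf x$ after $r$ further events with feature zero. Fix also a subspace $W\subseteq\mathbb R^k$ of dimension $q\ge1$. Theorem~\ref{thm:lower} needs only $W=\mathbb R^k$, and Theorem~\ref{thm:approx} will use a smaller one.

We first find two streams that the network confuses, without regard to sparsity.

\begin{lemma}\label{lem:collision}
Let $H$ be a graph with $N$ vertices from $[n]$ and $E$ edges, where $Nd<2Eq$. List its $2E$ ordered pairs of adjacent vertices in any order. There are such a pair $(i,j)$ and a vector $\mathbf x\in W$ with $\|\mathbf x\|_\infty=1$ so that, for every $0\le r\le k$, two temporal graphs $G^+$ and $G^-$ satisfy:
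\begin{enumerate}
\item each consists of $2k$ events on every ordered pair, in the listed order, followed by $r$ events from $i$ to $j$;
\item node $i$ has the same view in both;
\item the window $\mathbf x_{ij}$ in $G^\pm$ is $\pm\sigma^r\mathbf x$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\mathbf y=(\mathbf y_{uv})\in W^{2E}$ with $\|\mathbf y\|_\infty=1$, define $G(\mathbf y)$ as follows. The timestamps are $1,2,\dots$, and each ordered pair $(u,v)$ in turn sends the features
\[
-\mathbf y_{uv}[k],\dots,-\mathbf y_{uv}[1],\ \mathbf y_{uv}[k],\dots,\mathbf y_{uv}[1].
\]
The window of $(u,v)$ is then $\mathbf y_{uv}$, and its multiset of features is the same in $G(\mathbf y)$ and $G(-\mathbf y)$.

The final memories of the vertices of $H$ form a continuous function of $\mathbf y$ with values in $\mathbb R^{Nd}$. By Borsuk--Ulam, they agree for some $\mathbf y$ and $-\mathbf y$. Choose $(i,j)$ with $\|\mathbf y_{ij}\|_\infty=1$ and put $\mathbf x=\mathbf y_{ij}$. Form $G^\pm$ by appending to $G(\pm\mathbf y)$ the same $r$ events from $i$ to $j$, each with feature zero. The memories, timestamps and multisets still agree, and hence so do the views.
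\end{proof}

Next we need a graph of large average degree whose small subgraphs are sparse. A standard first-moment calculation provides one.

\begin{lemma}\label{lem:graph}
Let $m\ge2B$. There are perfect matchings $M_1,\dots,M_B$ of $K_{m,m}$ whose union $K$ has at least $Bm/2$ edges, and in which every set of $s\le m/(30B^2)$ vertices spans at most $2s$ edges.
\end{lemma}
\begin{proof}
Choose the matchings independently and uniformly. Let $1\le s\le m/(30B^2)$, so that $2s\le m/2$. Any given $2s$ edges can be assigned to the matchings in $B^{2s}$ ways, and each assignment is realised with probability at most $(2/m)^{2s}$. A set of $s$ vertices spans at most $s^2/4$ edges of $K_{m,m}$. Hence the probability that some such set spans at least $2s$ edges of $K$ is at most
\[
\Bigl(\frac{2\mathrm em}{s}\Bigr)^{s}\Bigl(\frac{\mathrm es}{8}\Bigr)^{2s}\Bigl(\frac{2B}{m}\Bigr)^{2s}
=\Bigl(\frac{\mathrm e^3B^2s}{8m}\Bigr)^s\le10^{-s}.
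\]
These probabilities sum to at most $1/9$.

Two matchings share one edge in expectation. By Markov's inequality, $\sum_{c<c'}|M_c\cap M_{c'}|\le B^2$ with probability at least $1/2$. In that case $K$ has at least $Bm-B^2\ge Bm/2$ edges. Both properties therefore hold with positive probability.
\end{proof}

We now combine the two lemmas and discard the events that cannot influence node $i$.

\begin{lemma}\label{lem:sparse}
Let $2\le a<n/2$ and $d<qaD/18$. There are a pair $(i,j)$ and a vector $\mathbf x\in W$ with $\|\mathbf x\|_\infty=1$ so that, for every $0\le r\le k$, two $a$-sparse temporal graphs on $[n]$ give $i$ the same view and have windows $\mathbf x_{ij}=\pm\sigma^r\mathbf x$.
\end{lemma}
\begin{proof}
If $D\le28$, let $H$ be the complete graph on $2a+1$ vertices. It is $a$-sparse, and $2Eq/N=2aq>d$, so Lemma~\ref{lem:collision} gives the claim.

Suppose that $D\ge29$, and put
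\[
m=\lfloor n/a\rfloor,\qquad B=\lfloor(D-1)/2\rfloor\ge D/3,\qquad b=\lfloor a/2\rfloor\ge a/3 .
\]
Since $B\ge14$, we have $2^B\ge60B^2$. By the minimality of $D$, the integer $2^{D-1}(D-1)^L$ is less than $n/a$. Therefore
\begin{equation}\label{eq:m}
m\ge2^{2B}B^L\ge30B^2\cdot2^{B+1}B^L .
\end{equation}

\emph{The graph.} Take $K$ from Lemma~\ref{lem:graph}. Form $H$ by replacing each vertex with $b$ nodes, which we say lie \emph{above} it, and each edge with a complete bipartite graph. Then $N=2mb\le n$ and $E\ge b^2Bm/2$, so
\[
2Eq/N\ge qbB/2\ge qaD/18>d .
\]
Assign each edge of $K$ to the first matching that contains it. List the ordered pairs of $H$ in $B$ phases, where phase $c$ contains the pairs above the edges assigned to $M_c$. Lemma~\ref{lem:collision} gives $(i,j)$, $\mathbf x$ and, for each $r$, the temporal graphs $G^\pm$.

\emph{The restriction.} Let $S_B$ be the ball of radius $L$ in $K$ around the vertex below $i$. For $c=B,\dots,1$, let $S_{c-1}$ consist of $S_c$ and the partners of its vertices under $M_c$. Then $|S_B|\le1+B+\dots+B^L\le2B^L$, so \eqref{eq:m} gives
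\[
|S_0|\le2^{B+1}B^L\le m/(30B^2).
\]
Thus $K[S_0]$ is $2$-sparse and has an orientation with out-degrees at most $2$. The part of $H$ above $S_0$ inherits an orientation with out-degrees at most $2b\le a$, so it is $a$-sparse. Delete from $G^+$ and $G^-$ every event with an endpoint that is not above $S_0$, and keep the timestamps of the other events. Both resulting temporal graphs are $a$-sparse.

\emph{The view is unchanged.} We claim that, after phase $c$, the deletion has affected neither the memory nor the last event time of any node above $S_c$. This is trivial for $c=0$. For $c\ge1$, the set $S_{c-1}$ is closed under $M_c$. Hence every event of phase $c$ that touches a node above $S_{c-1}$ has both endpoints above $S_{c-1}$, and it survives. These nodes enter the phase unaffected by induction, so they leave it unaffected. This proves the claim, as $S_c\subseteq S_{c-1}$.

The last $r$ events join $i$ and $j$, which both lie above $S_B$ because $L\ge1$. So all nodes above $S_B$ keep their final memories and all of their events. They include every node within distance $L$ of $i$ in $H$. The deletion therefore preserves both the view of $i$ and the window $\mathbf x_{ij}$.
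\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $d<kaD/18$, and apply Lemma~\ref{lem:sparse} with $W=\mathbb R^k$. Let $p$ be the first index with $x_p\ne0$, and take $r=k-p$. The two correct predictions for $(i,j)$ are
\begin{equation}\label{eq:gap}
\pm\langle\mathbf w,\sigma^{k-p}\mathbf x\rangle=\pm w_kx_p\ne0 .
\end{equation}
At a common query time, the network gives the same output on both graphs, so it is wrong on one of them.
\end{proof}

\subsection{Proof for Corollary 1}\label{app:cor}
\begin{proof}
If $d<k(n-1)$, Lemma~\ref{lem:collision} applies to the complete graph on $[n]$ with $W=\mathbb R^k$, and \eqref{eq:gap} again gives an error. The second claim follows from Theorem~\ref{thm:lower}, since $D(n,2,L)\to\infty$ as $n\to\infty$ with $L$ fixed.
\end{proof}

\subsection{Proof for Theorem 2}\label{app:upper}
We first describe the memory update and the decoder as algorithms, and afterwards express them as TGNv2 modules. Put $C=2aD$ and $\kappa=2k+4$.

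\paragraph{Memory layout.}
A \emph{record} describes one edge from the side of one endpoint. It contains the index of the other endpoint and a flag, initially $0$. For each of the two directions, it also contains the last $k$ features written to it and the number of features written, capped at $k$. A record thus has $\kappa$ coordinates. An unused record is zero.

A \emph{page} consists of $4C$ records and $C$ \emph{checksums} in $\mathbb R^{4\kappa}$, so it has $8C\kappa$ coordinates. We also regard a page $Q$ as the concatenation of $4C$ \emph{pieces} $Q[1],\dots,Q[4C]\in\mathbb R^{2\kappa}$. The pieces cover the whole page, checksums included.

The memory of a node holds its own index, room for $C$ \emph{permanent} records, a \emph{current} page and a \emph{previous} page. Its dimension is
\[
1+17C\kappa=68(k+2)aD+1 .
\]

\paragraph{Memory update.}
At an event between $u$ and $v$, both nodes store their own indices. They then follow the first applicable rule.
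\begin{enumerate}
\item If one of them has a permanent record for the other, the event is written to it.
\item If one of them has fewer than $C$ permanent records, then the one with fewer (the source, in a tie) creates a permanent record for the other and writes the event to it.
\item If at least one of their current pages has a record for this edge, the event is written to each such record. If there is only one, its flag is set to $1$.
\item Otherwise the event is an \emph{opening}. Both nodes create a record for the edge in the first unused position of their current page, and write the event to it. Let these positions be $p$ at $u$ and $p'$ at $v$, and let $P_u,P_v$ be the previous pages. The \emph{receipts} of the opening are
\[
\rho=(P_u[p],P_v[p'])\ \text{ at }u,\qquad \rho'=(P_v[p'],P_u[p])\ \text{ at }v .
\]
For $\ell=0,\dots,C-1$, node $u$ adds $p^\ell\rho$ to checksum $\ell$ of its current page, and $v$ adds $(p')^\ell\rho'$ to its own. After this, a current page with $4C$ records is \emph{frozen}: it overwrites the previous page, and the current page is reset to zero.
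\end{enumerate}
Each endpoint can carry out its part from the event and the two old memories.

If the first event of an edge falls under Rule~2, all its later events fall under Rule~1. Otherwise both endpoints already have $C$ permanent records, and all its events fall under Rules~3 and~4. We then call it an \emph{overflow edge}, and its endpoints \emph{overflow neighbours}. Because Rule~3 precedes Rule~4, \emph{the records on any one page name distinct overflow neighbours}.

\paragraph{Recovering one node.}
Fix a query time. The \emph{history} of a node is the ordered list of all its pages, together with the receipt belonging to each of their records. Frozen pages are taken as they were when frozen.

\begin{lemma}\label{lem:history}
There is a procedure that, given $\mathbf s_v$ and the histories of the nodes in a set $X$, either returns the history of $v$ or reports failure. It does not fail if at most $C$ overflow neighbours of $v$ lie outside $X$.
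\end{lemma}
\begin{proof}
Let the pages of $v$ be $Q_1,\dots,Q_T$, with $Q_T$ current, and put $Q_0=0$. The memory contains $Q_T$ and $Q_{T-1}$. We work backwards. Suppose that $Q_\tau,\dots,Q_T$ are known, and let $\rho_p$ denote the receipt in position $p$ of $Q_\tau$.

Suppose that the record in position $p$ names a node $u\in X$, and that $r$ records on later pages also name $u$. Then it comes from the $(r+1)$-th most recent opening of $\{u,v\}$. Each opening creates exactly one record at each endpoint, so we can locate the same opening in the history of $u$. Swapping the two halves of its receipt there gives $\rho_p$.

Let $I$ be the set of the remaining used positions of $Q_\tau$. If $|I|>C$, report failure. These positions name distinct overflow neighbours outside $X$, so this cannot happen under the stated condition. Otherwise, subtract the known receipts from the checksums to obtain
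\[
\sum_{p\in I}p^\ell\rho_p\qquad(\ell=0,\dots,|I|-1).
\]
The matrix $(p^\ell)$ is an invertible Vandermonde matrix, so we recover all receipts of $Q_\tau$.

If $\tau=T$, we already know $Q_{\tau-1}$. If $\tau<T$, then $Q_\tau$ has $4C$ records, and the first halves of $\rho_1,\dots,\rho_{4C}$ are exactly the pieces of $Q_{\tau-1}$. In both cases we can continue. Frozen pages are nonzero, so we stop precisely when $Q_{\tau-1}=0$, without needing to know $T$.
\end{proof}

\paragraph{Recovering a neighbourhood.}
Let $U_0$ be the set of nodes with $C$ permanent records. Let $U_{r+1}$ be the set of nodes in $U_r$ with more than $C$ overflow neighbours in $U_r$.

\begin{lemma}\label{lem:peel}
If the temporal graph is $a$-sparse, then $U_L=\emptyset$.
\end{lemma}
\begin{proof}
Let $n_\ell$ count the nodes with at least $\ell$ permanent records, and number the permanent records of each node in order of creation. There are at least $2a\,n_{\ell+2a}$ records with numbers in $\{\ell+1,\dots,\ell+2a\}$. They belong to distinct edges. By Rule~2, both endpoints of each of these edges have at least $\ell$ permanent records. Sparsity gives $2a\,n_{\ell+2a}\le a\,n_\ell$, and hence $|U_0|=n_{2aD}\le n/2^D$.

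Summing degrees inside $U_r$ gives $C|U_{r+1}|\le2a|U_r|$, that is, $|U_{r+1}|\le|U_r|/D$. Therefore
\[
|U_{L-1}|\le\frac{n}{2^DD^{L-1}}\le aD<C ,
\]
and no node has more than $C$ neighbours in $U_{L-1}$.
\end{proof}

The decoder at $i$ receives the memories within distance $L$ of $i$ and runs $L$ rounds. In each round it applies Lemma~\ref{lem:history} to all of these memories, taking $X$ to be the set of nodes recovered in earlier rounds. We claim that after round $r$ it has recovered every node $v\notin U_r$ within distance $L-r+1$ of $i$.

All overflow edges lie inside $U_0$, so a node outside $U_1$ has at most $C$ overflow neighbours. This proves the claim for $r=1$. Let $r>1$. If $v\notin U_{r-1}$, it was recovered earlier. Otherwise, all but at most $C$ of its overflow neighbours lie outside $U_{r-1}$. These are within distance $L-r+2$ of $i$, so they were recovered earlier, and Lemma~\ref{lem:history} succeeds for $v$. This proves the claim. By Lemma~\ref{lem:peel}, the decoder ends with the histories of $i$ and of all its neighbours.

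\paragraph{Recovering the windows.}
If the edge $\{i,j\}$ has a permanent record, that record lies in $\mathbf s_i$ or $\mathbf s_j$ and contains $\mathbf x_{ij}$.

If it is an overflow edge, its openings split its events into consecutive \emph{sessions}, each starting with an opening. A session has one record in the history of $i$ and one in that of $j$. Each event of the session is written to those of the two that are not yet frozen, and there is at least one such record. If neither record is flagged, both received the whole session. Otherwise exactly one is flagged. It outlasted the other, and so it received the whole session. Choose a complete record for every session, concatenate their features from $i$ to $j$ in order, and keep the last $k$. This gives $\mathbf x_{ij}$.

If the decoder finds no record of the edge, then $i$ and $j$ have not interacted and $\mathbf x_{ij}=0$. Taking inner products with $\mathbf w$ now gives $\hat{\mathbf y}_i$.

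\paragraph{Realisation as TGNv2 modules.}
We first bound the number $J$ of openings. Orient the support with out-degrees at most $a$. Charge each opening to the page on which it creates a record at the tail of its edge. The records on a page name distinct nodes, so each page is charged at most $a$ times. There are $n$ current pages and at most $2J/(4C)$ frozen ones. Thus $J\le an+aJ/(2C)\le an+J/4$, and $J\le2an$. Checksums change only at openings. It follows that all memory entries, and the number of steps of the decoder, are bounded independently of the stream.

Take $\phi_n(i)=i$. Let each message concatenate the two memories, the feature, the two indices and a bit indicating the direction, and let $\mathrm{agg}$ be the identity. Let $R$ be an integer exceeding the absolute value of every memory entry. The function $h$ writes $\mathbf s_i+R\mathbf 1$ and $\mathbf s_j+R\mathbf 1$ into rows $i$ and $j$ of an otherwise zero $n\times d$ table, and appends $i$. It reads both indices from the memories. The function $g$ takes the entrywise maximum, which lists all memories within distance $L$, and runs the decoder. On the empty multiset it returns zero.

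The update, the function $h$ and the decoder each perform boundedly many steps. Every step is either an affine operation determined by earlier branches, or a branch on the value of a bounded integer such as an index, a count or a flag. On the inputs that actually occur, each of them is therefore a finite decision tree with affine tests and an affine output $A_\nu(\xi)$ at each leaf $\nu$. Let $\delta_\nu(\xi)$ be the sum, along the path to $\nu$, of the absolute differences between the tested quantity and its required value. It vanishes at the correct leaf. At any other leaf it is at least $1$, by the test at which that path leaves the correct one. If $R'$ bounds all $\|A_\nu(\xi)\|_\infty$ on the inputs that occur, the tree agrees on them with the ReLU network
\[
\sum_\nu\Bigl(\mathrm{ReLU}\bigl(A_\nu(\xi)-R'\delta_\nu(\xi)\mathbf 1\bigr)-\mathrm{ReLU}\bigl(-A_\nu(\xi)-R'\delta_\nu(\xi)\mathbf 1\bigr)\Bigr).
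\]
In particular, the memory update is continuous. This proves Theorem~\ref{thm:upper}.\qed

\paragraph{Finite precision.}
Suppose that the features take $Z$ possible values, and label them by integers. Compute the checksums modulo the least prime exceeding $\max\{n,k,Z,4C\}$. The Vandermonde matrices remain invertible, so the decoder still recovers every window. We may assume $a\le n$, and then $C\le2a(1+\log_2(n/a))=O(n)$. Each coordinate therefore takes $O(\log(nkZ))$ bits.

\subsection{Proof for Theorem 3}\label{app:approx}
\begin{proof}
For the lower bound, put $\ell=\lfloor2\varepsilon k\rfloor+1\le k$ and $q=\lfloor k/\ell\rfloor$. Since $\ell\le3\max\{1,\varepsilon k\}$, we have $q\ge k/(2\ell)\ge\min\{k,1/\varepsilon\}/6$. Let $W$ consist of the vectors that are constant on each of the first $q$ consecutive blocks of length $\ell$ and zero afterwards.

Suppose that $d<qaD/18$, and take $\mathbf x$ from Lemma~\ref{lem:sparse}. On some block it equals $1$ or $-1$, so two of its prefix sums differ by $\ell$. One of them, say of length $k-r$, has absolute value at least $\ell/2$. The averages of $\sigma^r\mathbf x$ and $-\sigma^r\mathbf x$ then differ by at least $\ell/k>2\varepsilon$, and no single output is within $\varepsilon$ of both. Hence $d\ge\min\{k,1/\varepsilon\}\,aD/108$.

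For the upper bound, put $\ell=\lceil\varepsilon k\rceil$ and $q=\lceil k/\ell\rceil\le\min\{k,1+1/\varepsilon\}$. We change only the contents of the records in Appendix~\ref{app:upper}. In each direction, a record groups the features written to it into consecutive blocks of length $\ell$. It stores the sums of the last $q$ completed blocks, their number capped at $q$, and the sum and length of the unfinished block. Now $\kappa=2q+8$, so $d=1+17C\kappa=O(\min\{k,1/\varepsilon\}\,aD)$.

As before, the decoder obtains either the permanent record of $\{i,j\}$ or a complete record for each session. It scans their blocks for the direction from $i$ to $j$, newest first, and adds up their sums. It stops before the total length would exceed $k$, and divides by $k$. A record that has discarded a block retains blocks of total length at least $q\ell\ge k$, so the scan never passes a gap. The omitted features of the window therefore form a proper part of a single block. There are at most $\ell-1<\varepsilon k$ of them, so the error is less than $\varepsilon$.
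\end{proof}

\end{document}
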